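\documentclass[12pt,a4paper]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\Fi}{\mathcal{F}^*}
\newcommand{\PE}{\mathcal{P}_{E}}
\newcommand{\PEp}{\mathcal{P}_{E^\perp}}
\newcommand{\PU}{\mathcal{P}_{U}}
\newcommand{\PUp}{\mathcal{P}_{U^\perp}}
\newcommand{\kmin}{\kappa^*_{\min}}
\newcommand{\kL}{\kappa_{\mathcal{L}}}
\newcommand{\rp}{r^*_{\perp}}
\newcommand{\Sig}{\mbf{\Sigma}^*}
\newcommand{\Sigh}{\widehat{\mbf{\Sigma}}}
\newcommand{\Ss}{\mbf{S}^*}
\newcommand{\Ls}{\mbf{L}^*}
\newcommand{\Sh}{\widehat{\mbf{S}}}
\newcommand{\Lh}{\widehat{\mbf{L}}}
\newcommand{\Thh}{\widehat{\Theta}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Error Bound for\\ Latent Variable Gaussian Graphical Models}
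\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The precision matrix of a latent variable Gaussian graphical model (LVGGM) is a sparse matrix plus a low-rank one. Meng, Eriksson and Hero bounded the Frobenius error of its regularized maximum likelihood estimate under two assumptions on the Fisher information. We prove their theorem, exactly as stated, in a few lines: one rank-one test matrix shows that the two assumptions are incompatible, so the theorem holds vacuously. We then show that the bound itself survives. A short direct argument gives it, with no loss in the constants, under conditions that can be met. This argument needs no series expansion, no dual certificate and no general theorem on M-estimators.
\end{abstract}

\section{Introduction}

Estimating a large precision matrix from limited data requires structure. Sparsity is the usual choice, but a few unobserved factors can make every entry nonzero. The LVGGM accounts for such factors by adding a low-rank term to a sparse one, and both terms can be fitted by maximum likelihood (ML) with an $\ell_1$ penalty and a nuclear norm penalty \citep{cpw}.

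The main theorem of \citet[Theorem~1]{meh} bounds the Frobenius error of this estimator. It assumes a \emph{restricted Fisher eigenvalue} (RFE) condition and a \emph{structural Fisher incoherence} (SFI) condition. The original proof expands the log-determinant in a series and controls the terms by cumulant bounds from \citet{kakade}. It then uses three lemmas, one with its proof omitted, to invoke the general theorem of \citet{yr}.

In this paper we first give a complete proof that uses none of these tools (Theorem~\ref{thm:main}). RFE makes the Fisher information large on a certain rank-one matrix, and SFI makes it small on the same matrix. The theorem is therefore true, but no model satisfies its hypotheses.

Since that proof says nothing about the estimator, we also derive the inequality directly, without using the incompatibility (Theorem~\ref{thm:direct}). The derivation covers two cases. In the first, the estimation errors have the properties that RFE and SFI were designed to supply. In the second, SFI is replaced by rank-sparsity incoherence, which explicit models satisfy.

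Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:setup} defines the estimator. Section~\ref{sec:bounds} contains the results, Section~\ref{sec:example} gives an example, and Section~\ref{sec:conc} concludes. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We write $\langle\mbf{A},\mbf{B}\rangle=\tr(\mbf{A}^T\mbf{B})$.

\section{Background and Related Work}
\label{sec:related}

The estimator is due to \citet{cpw}, who proved recovery of the support and the rank under irrepresentability conditions. \citet{anw} obtained Frobenius bounds for noisy matrix decomposition from an entrywise bound on the low-rank part. \citet{yr} and \citet{gb} treat general sums of structured parameters. The latter impose a restricted eigenvalue condition on the sum of the errors, as we do in Theorem~\ref{thm:direct}(b).

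The closest work is \citet{meh}. We know of no shorter proof of their theorem and of no earlier observation that its assumptions conflict. Both assumptions were recently adopted by \citet{yh}, whose proof also goes through \citet{yr}. \citet{ps} prove exact recovery for a related estimator by a primal--dual witness. They also report Frobenius bounds without irrepresentability in an appendix, which we have not compared with ours. We claim no new rate.

The ingredients of our direct argument are known. Starting from first-order optimality and the symmetrized Bregman divergence follows, for example, \citet{hz}. Inequality~\eqref{eq:curv} is the log-determinant case of a standard property of self-concordant functions \citep[Section~4.1]{nesterov}. The splitting of the penalty is that of \citet{nrwy}. Rank-sparsity incoherence comes from \citet{cspw}, and \eqref{eq:cross} is the dual form of the upper bounds in their Propositions~3 and~4. \citet{hkz} use similar projection bounds together with a dual certificate. We prove all of these ingredients where they are needed.

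\section{Problem Setup}
\label{sec:setup}

\subsection{Latent Variable Gaussian Graphical Models}

Let $(\mbf{x}_O,\mbf{x}_L)$ be a centered Gaussian vector with precision matrix $\mbf{J}\succ0$, of which only $\mbf{x}_O\in\mathbb{R}^p$ is observed. The covariance $\Sig$ of $\mbf{x}_O$ has inverse
\[
\Theta^*=\Ss+\Ls,\qquad \Ss=\mbf{J}_{O,O},\qquad
\Ls=-\mbf{J}_{O,L}\mbf{J}_{L,L}^{-1}\mbf{J}_{L,O}\preceq0 .
\]

\subsection{Regularized ML Estimation}

Let $\Sigh$ be the sample covariance of $n$ observations, and let $\lambda,\mu>0$. We denote by $(\Sh,\Lh)$ any solution, over symmetric matrices, of
\begin{equation}
\min_{\mbf{L}\preceq0,\ \mbf{S}+\mbf{L}\succ0}\
\langle\Sigh,\mbf{S}+\mbf{L}\rangle-\log\det(\mbf{S}+\mbf{L})
+\lambda\|\mbf{S}\|_1+\mu\|\mbf{L}\|_* .
\label{eq:program}
\end{equation}
The estimate is $\Thh=\Sh+\Lh$. The errors are $\Delta_S=\Sh-\Ss$, $\Delta_L=\Lh-\Ls$ and $\Delta=\Delta_S+\Delta_L=\Thh-\Theta^*$.

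\section{Error Bounds for the Regularized ML Estimator}
\label{sec:bounds}

We fix the subspace notation, state the assumptions, and then give the two theorems.

\subsection{Subspace Notation}

Let $E$ be a set of $s$ index pairs. The projection $\PE$ keeps the entries in $E$, and $\PEp$ keeps the others. Let $U$ be the span of $r$ leading eigenvectors of $-\Ls$, with orthogonal projector $\Pi$, and put
\[
\PUp\mbf{A}=(\mbf{I}-\Pi)\mbf{A}(\mbf{I}-\Pi),\qquad
\PU\mbf{A}=\mbf{A}-\PUp\mbf{A}=\Pi\mbf{A}+(\mbf{I}-\Pi)\mbf{A}\Pi .
\]
We take $s,r\ge1$, since Assumption~\ref{as:sfi} divides by both. The structural error sets are
\begin{align*}
\mathbb{C}(E)&=\{\mbf{A}:\|\PEp\mbf{A}\|_1\le3\|\PE\mbf{A}\|_1+4\|\PEp\Ss\|_1\},\\
\mathbb{C}(U)&=\{\mbf{A}:\|\PUp\mbf{A}\|_*\le3\|\PU\mbf{A}\|_*+4\|\PUp\Ls\|_*\}.
\end{align*}
The bounds are expressed through $\Phi=\max\{\lambda\sqrt s,\mu\sqrt r\}$ and the approximation error
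\[
\rp=\lambda\sum_{(j,k)\notin E}|\Ss_{jk}|+\mu\sum_{j>r}\sigma_j(\Ls)
=\lambda\|\PEp\Ss\|_1+\mu\|\PUp\Ls\|_* .
\]

\subsection{Assumptions on Fisher Information and Incoherence}

The Fisher information $\Fi=\Sig\otimes\Sig$ acts by $\Fi\mbf{A}=\Sig\mbf{A}\Sig$. Write $\langle\mbf{A},\mbf{B}\rangle_{\Fi}=\langle\mbf{A},\Fi\mbf{B}\rangle$, and let $\|\cdot\|_{\Fi}$ be the associated norm. The first two assumptions are those of \citet{meh}.

\begin{assumption}[\textbf{Restricted Fisher Eigenvalue}]
\label{as:rfe}
For some $\kmin>0$, every $\mbf{A}\in\mathbb{C}(E)\cup\mathbb{C}(U)$ satisfies $\|\mbf{A}\|_{\Fi}^2\ge\kmin\|\mbf{A}\|_F^2$.
\end{assumption}

\begin{assumption}[\textbf{Structural Fisher Incoherence}]
\label{as:sfi}
Let $M>6$, $c_1=\frac{16M}{M-6}$ and $\Lambda=2+3\max\bigl\{\frac{\lambda\sqrt s}{\mu\sqrt r},\frac{\mu\sqrt r}{\lambda\sqrt s}\bigr\}$. Each of the operators
\[
\PE\Fi\PU,\qquad\PEp\Fi\PU,\qquad\PE\Fi\PUp,\qquad\PEp\Fi\PUp
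\]
has largest singular value at most $\kmin/(c_1\Lambda^2)$.
\end{assumption}

The third assumption is our substitute for SFI. It plays no part in Theorem~\ref{thm:main}.

\begin{assumption}[\textbf{Rank-Sparsity Incoherence}]
\label{as:rsi}
Let $d$ be the largest number of elements of $E$ in any row or column, and let $\beta=\max_i\|\Pi\mbf{e}_i\|_2$. The regularization parameters satisfy
\[
4d\le\frac{\mu}{\lambda}\le\frac{1}{8\beta}.
\]
\end{assumption}

Such a ratio exists exactly when $d\beta\le1/32$. Up to the constant, this is the condition $d\beta<1/12$ of \citet[Corollary~3]{cspw} for noiseless decomposition.

\subsection{Error Bounds}

\begin{thm}[\citealp{meh}, Theorem~1]
\label{thm:main}
Let Assumptions~\ref{as:rfe} and~\ref{as:sfi} hold, and let
\begin{equation}
\lambda\ge2\|\Sig-\Sigh\|_\infty,\qquad\mu\ge2\|\Sig-\Sigh\|_2 .
\label{eq:reg}
\end{equation}
Put $\kL=\frac{M-2}{2(M-1)}\kmin$. Every solution of~\eqref{eq:program} with $\max\{\|\Delta_S\|_{\Fi},\|\Delta_L\|_{\Fi}\}\le\frac1{6M^2}$ satisfies
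\begin{equation}
\|\Thh-\Theta^*\|_F\le\frac{6\Phi}{\kL}+\sqrt{\frac{8\rp}{\kL}} .
\label{eq:main}
\end{equation}
\end{thm}

\begin{proof}
Take a unit vector $\mbf{u}\in U$ and put $\mbf{A}=\mbf{u}\mbf{u}^T$. Then $\|\mbf{A}\|_F=1$, $\PU\mbf{A}=\mbf{A}$ and $\PUp\mbf{A}=0$, so $\mbf{A}\in\mathbb{C}(U)$. Since $\PE+\PEp$ is the identity, Assumptions~\ref{as:rfe} and~\ref{as:sfi} give
\[
\kmin\le\langle\mbf{A},\Fi\mbf{A}\rangle
=\langle\mbf{A},\PE\Fi\PU\mbf{A}\rangle+\langle\mbf{A},\PEp\Fi\PU\mbf{A}\rangle
\le\frac{2\kmin}{c_1\Lambda^2}<\frac{\kmin}{200},
\]
where the last step uses $c_1>16$ and $\Lambda\ge5$. This contradicts $\kmin>0$. The hypotheses never hold together, and the theorem follows.
\end{proof}

Two remarks are in order.
\begin{itemize}
\item The proof does not depend on our conventions. It works for any nonzero subspace $U$, on symmetric or general matrices, and with $\PU\mbf{A}$ read as $\Pi\mbf{A}$ or $\Pi\mbf{A}\Pi$.
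\item The conflict is not a matter of a misprinted constant. The four operators in Assumption~\ref{as:sfi} add up to $\Fi$, so SFI bounds the whole Fisher information and not only an interaction between two subspaces. Every result that assumes both conditions is vacuous, including Corollary~1 and Theorem~2 of \citet{meh}.
\end{itemize}

The next theorem recovers the bound~\eqref{eq:main} independently of this conflict.

\begin{thm}
\label{thm:direct}
Let \eqref{eq:reg} hold, let $\kappa>0$, and consider a solution of~\eqref{eq:program} with $\|\Delta\|_{\Fi}\le1/5$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\|\Delta_S\|_{\Fi}^2\ge\kappa\|\Delta_S\|_F^2$, $\ \|\Delta_L\|_{\Fi}^2\ge\kappa\|\Delta_L\|_F^2$, and
\[
|\langle\Delta_S,\Delta_L\rangle_{\Fi}|\le\tfrac14\bigl(\|\Delta_S\|_{\Fi}^2+\|\Delta_L\|_{\Fi}^2\bigr);
\]
\item[(b)] $\|\Delta\|_{\Fi}^2\ge\kappa\|\Delta\|_F^2$, and Assumption~\ref{as:rsi} holds.
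\end{enumerate}
Then
\begin{equation}
\|\Thh-\Theta^*\|_F\le\frac{12\Phi}{\kappa}+\sqrt{\frac{10\rp}{\kappa}} .
\label{eq:direct}
\end{equation}
\end{thm}

\begin{proof}[Proof sketch]
First-order optimality and one diagonalization bound $\|\Delta\|_{\Fi}^2$ in terms of the penalties of the projected errors. In either case these contribute at most a multiple of $\Phi\|\Delta\|_{\Fi}/\sqrt\kappa$, which leaves a quadratic inequality. The complete proof is in Appendices~\ref{app:thm} and~\ref{app:lem}.
\end{proof}

The two theorems compare as follows.
\begin{itemize}
\item With $\kappa=\kmin$, the bound~\eqref{eq:direct} implies~\eqref{eq:main}, because $\kL<\kmin/2$. The localization hypothesis is weaker as well, since that of Theorem~\ref{thm:main} gives $\|\Delta\|_{\Fi}\le1/(3M^2)<1/5$.
\item Case (a) is the setting of the original proof, whose lemmas concern errors $\Delta_S\in\mathbb{C}(E)$ and $\Delta_L\in\mathbb{C}(U)$. For such errors the first two inequalities are RFE. The third is weaker than the only consequence of SFI used there \citep[Lemma~4]{meh}. We require these inequalities for the actual pair of errors alone.
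\item In case (b) the value $\kappa=\lambda_{\min}(\Sig)^2$ is always admissible. If $\rp>0$, so is the RFE constant $\kmin$: one of the error sets then contains a neighborhood of the origin, and RFE extends to all matrices by scaling. If $\rp=0$, case (b) asks for curvature along $\Delta$, which need not lie in either set.
\end{itemize}

Under Assumption~\ref{as:rsi}, every hypothesis on the unknown solution can be removed.

\begin{cor}
\label{cor:free}
Let Assumption~\ref{as:rsi} and~\eqref{eq:reg} hold, and put $\kappa=\lambda_{\min}(\Sig)^2$. If $30\Phi/\sqrt\kappa+60\rp\le1$, then every solution of~\eqref{eq:program} satisfies~\eqref{eq:direct}.
\end{cor}

The proof is in Appendix~\ref{app:cor}.

\section{Example}
\label{sec:example}

We check the hypotheses of Corollary~\ref{cor:free} on a chain graph, the graph used in the error simulations of \citet{meh}. Let $\Ss$ be tridiagonal, with $1$ on the diagonal and $0.4$ next to it, and let $E$ be its support. Let $\mbf{Q}$ consist of $r$ vectors of the orthonormal discrete cosine basis, whose entries are at most $\sqrt{2/p}$ in absolute value. Take $\mbf{J}_{L,L}=\mbf{I}$ and $\mbf{J}_{O,L}=\sqrt{0.1}\,\mbf{Q}$, so that $\Ls=-0.1\,\mbf{Q}\mbf{Q}^T$. The eigenvalues of $\Theta^*$ lie in $[0.1,1.8]$. Hence $\mbf{J}\succ0$ and
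\[
d=3,\quad s=3p-2,\quad\beta\le\sqrt{2r/p},\quad\rp=0,\quad\|\Sig\|_2\le10,\quad\kappa\ge1/4 .
\]

We use the standard Gaussian deviation bounds \citep{rwry,cpw} in the following form. There is an absolute constant $C$ such that, for $n\ge C^2p$, with probability at least $1-1/p$,
\[
\|\Sigh-\Sig\|_\infty\le C\|\Sig\|_2\sqrt{\frac{\log p}{n}},\qquad
\|\Sigh-\Sig\|_2\le C\|\Sig\|_2\sqrt{\frac pn}.
\]
Put $m=\max\{\log p,128r\}$, $\lambda=20C\sqrt{m/n}$ and $\mu=20C\sqrt{p/n}$. On this event \eqref{eq:reg} holds. Since $\mu/\lambda=\sqrt{p/m}\le1/(8\beta)$, Assumption~\ref{as:rsi} holds whenever $p\ge144m$. Finally $\Phi\le20C\sqrt{3pm/n}$, so Corollary~\ref{cor:free} applies once $n$ exceeds a constant multiple of $pm$. It gives
\[
\|\Thh-\Theta^*\|_F=O\Bigl(\sqrt{(s\log p+rp)/n}\Bigr),
\]
the rate stated in Corollary~1 of \citet{meh}.

\section{Conclusions}
\label{sec:conc}

The theorem of Meng, Eriksson and Hero follows from testing its two assumptions on a rank-one matrix. Its error bound remains valid under rank-sparsity incoherence, by an elementary argument. That condition restricts the ratio $\mu/\lambda$, and we make no claim that their faster effective-rank rate holds under it.

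\begin{thebibliography}{99}
\small
\bibitem[Agarwal et~al.(2012)]{anw}
A.~Agarwal, S.~Negahban and M.~J. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. \emph{Ann. Statist.} 40, 2012.

\bibitem[Chandrasekaran et~al.(2011)]{cspw}
V.~Chandrasekaran, S.~Sanghavi, P.~A. Parrilo and A.~S. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21, 2011. Numbering as in arXiv:0906.2220.

\bibitem[Chandrasekaran et~al.(2012)]{cpw}
V.~Chandrasekaran, P.~A. Parrilo and A.~S. Willsky. Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.} 40, 2012.

\bibitem[Gu and Banerjee(2017)]{gb}
Q.~Gu and A.~Banerjee. High dimensional structured superposition models. arXiv:1705.10886, 2017.

\bibitem[Hsu et~al.(2010)]{hkz}
D.~Hsu, S.~M. Kakade and T.~Zhang. Robust matrix decomposition with outliers. arXiv:1011.1518, 2010.

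\bibitem[Huang and Zhang(2011)]{hz}
J.~Huang and C.-H. Zhang. Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications. arXiv:1112.6363, 2011.

\bibitem[Kakade et~al.(2010)]{kakade}
S.~M. Kakade, O.~Shamir, K.~Sridharan and A.~Tewari. Learning exponential families in high-dimensions: Strong convexity and sparsity. \emph{AISTATS}, 2010.

\bibitem[Meng et~al.(2014)]{meh}
Z.~Meng, B.~Eriksson and A.~O. Hero III. Learning latent variable Gaussian graphical models. \emph{ICML}, 2014. Numbering as in arXiv:1406.2721.

\bibitem[Negahban et~al.(2012)]{nrwy}
S.~Negahban, P.~Ravikumar, M.~J. Wainwright and B.~Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statist. Sci.} 27, 2012.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

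\bibitem[Peng and Shen(2026)]{ps}
C.~Peng and X.~Shen. Robust latent variable graphical models: Exact recovery and fundamental limits. arXiv:2610.27010, 2026.

\bibitem[Ravikumar et~al.(2011)]{rwry}
P.~Ravikumar, M.~J. Wainwright, G.~Raskutti and B.~Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5, 2011.

\bibitem[Yang and Ravikumar(2013)]{yr}
E.~Yang and P.~Ravikumar. Dirty statistical models. \emph{NIPS}, 2013.

\bibitem[Yu and Honorio(2026)]{yh}
W.~Yu and J.~Honorio. Provable guarantees and efficient learning of structural equation models with latent confounders. arXiv:2609.18535, 2026.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:direct}}
\label{app:thm}

Put $x=\|\Delta\|_{\Fi}$ and
\[
h=\lambda\|\PE\Delta_S\|_1+\mu\|\PU\Delta_L\|_*,\qquad
t=\lambda\|\PEp\Delta_S\|_1+\mu\|\PUp\Delta_L\|_* .
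\]
By the triangle inequality, $\lambda\|\Delta_S\|_1+\mu\|\Delta_L\|_*\le h+t$. For any $\mbf{A}$, the matrix $\PE\mbf{A}$ has at most $s$ nonzero entries and $\PU\mbf{A}$ has rank at most $2r$. Cauchy--Schwarz therefore gives
\begin{equation}
\lambda\|\PE\mbf{A}\|_1\le\Phi\|\mbf{A}\|_F,\qquad
\mu\|\PU\mbf{A}\|_*\le\sqrt2\,\Phi\|\mbf{A}\|_F .
\label{eq:cs}
\end{equation}
Optimality enters only through the following lemma, proved in Appendix~\ref{app:lem}.

\begin{lem}[Basic inequality]
\label{lem:basic}
Under~\eqref{eq:reg}, every solution of~\eqref{eq:program} satisfies
\[
\frac{x^2}{1+x}\le\frac{3h-t}{2}+2\rp .
\]
\end{lem}

Let $D=2x/\sqrt\kappa$. We show that in both cases
\begin{equation}
\|\Delta\|_F\le D\qquad\text{and}\qquad3h-t\le5\Phi D .
\label{eq:compat}
\end{equation}

\paragraph{Case (a).} Expanding the square gives
\[
x^2\ge\tfrac12\bigl(\|\Delta_S\|_{\Fi}^2+\|\Delta_L\|_{\Fi}^2\bigr)
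\ge\tfrac\kappa4\bigl(\|\Delta_S\|_F+\|\Delta_L\|_F\bigr)^2 .
\]
Thus $\|\Delta\|_F\le\|\Delta_S\|_F+\|\Delta_L\|_F\le D$, and \eqref{eq:cs} gives $3h\le3\sqrt2\,\Phi D\le5\Phi D$.

\paragraph{Case (b).} Here $\|\Delta\|_F\le D/2$. Every matrix $\mbf{A}$ satisfies
\begin{equation}
\|\PE\mbf{A}\|_1\le d\,\|\mbf{A}\|_*,\qquad\|\PU\mbf{A}\|_*\le2\beta\,\|\mbf{A}\|_1 .
\label{eq:cross}
\end{equation}
For the first bound, write $\|\PE\mbf{A}\|_1=\langle\mbf{Z},\mbf{A}\rangle$, where $\mbf{Z}$ is the entrywise sign of $\PE\mbf{A}$. The absolute row and column sums of $\mbf{Z}$ are at most $d$, so $\|\mbf{Z}\|_2\le d$. For the second, it suffices to take $\mbf{A}=\mbf{e}_i\mbf{e}_j^T$. Then $\Pi\mbf{A}$ and $(\mbf{I}-\Pi)\mbf{A}\Pi$ each have nuclear norm at most $\beta$.

Substitute $\Delta_S=\Delta-\Delta_L$ and $\Delta_L=\Delta-\Delta_S$ in the definition of $h$. By \eqref{eq:cs}, \eqref{eq:cross} and Assumption~\ref{as:rsi},
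\begin{align*}
h&\le(1+\sqrt2)\Phi\|\Delta\|_F+\lambda d\|\Delta_L\|_*+2\mu\beta\|\Delta_S\|_1\\
&\le(1+\sqrt2)\Phi\|\Delta\|_F+\tfrac14(h+t).
\end{align*}
Hence $3h-t\le4(1+\sqrt2)\Phi\|\Delta\|_F\le5\Phi D$.

\paragraph{Conclusion.} Insert \eqref{eq:compat}, $x^2=\kappa D^2/4$ and $1+x\le6/5$ into Lemma~\ref{lem:basic}. This gives
\[
\kappa D^2\le12\Phi D+10\rp .
\]
For $a,b\ge0$, the inequality $D^2\le aD+b$ implies $D\le a+\sqrt b$. Since $\|\Delta\|_F\le D$, the bound~\eqref{eq:direct} follows. \qed

\section{Proof of Lemma~\ref{lem:basic}}
\label{app:lem}

The segment from $(\Sh,\Lh)$ to $(\Ss,\Ls)$ is feasible, so the derivative of the objective at $(\Sh,\Lh)$ along it is nonnegative. As the penalty is convex, this yields
\begin{equation}
\langle\Sigh-\Thh^{-1},\Delta\rangle
\le\lambda\bigl(\|\Ss\|_1-\|\Sh\|_1\bigr)+\mu\bigl(\|\Ls\|_*-\|\Lh\|_*\bigr).
\label{eq:opt}
\end{equation}
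The matrices $\Ls$, $\Lh$ and their images under $\PUp$ are negative semidefinite, so their nuclear norms are minus their traces. Therefore
\begin{align*}
\|\Ss\|_1-\|\Sh\|_1&\le\|\PE\Delta_S\|_1+\|\PEp\Ss\|_1-\|\PEp\Sh\|_1,\\
\|\Ls\|_*-\|\Lh\|_*=\tr\Delta_L&\le\|\PU\Delta_L\|_*+\|\PUp\Ls\|_*-\|\PUp\Lh\|_* .
\end{align*}
The triangle inequality gives $\lambda\|\PEp\Sh\|_1+\mu\|\PUp\Lh\|_*\ge t-\rp$, so the right side of~\eqref{eq:opt} is at most $h-t+2\rp$. By~\eqref{eq:reg} and norm duality,
\[
\langle\Sig-\Sigh,\Delta\rangle\le\tfrac\lambda2\|\Delta_S\|_1+\tfrac\mu2\|\Delta_L\|_*\le\tfrac12(h+t).
\]
Adding this to~\eqref{eq:opt}, we obtain $\langle\Sig-\Thh^{-1},\Delta\rangle\le\frac12(3h-t)+2\rp$.

To bound the left side from below, let $\mbf{R}=(\Sig)^{1/2}$ and let $y_1,\dots,y_p$ be the eigenvalues of $\mbf{Y}=\mbf{R}\Delta\mbf{R}$. Then $\sum_iy_i^2=x^2$ and $\mbf{I}+\mbf{Y}=\mbf{R}\Thh\mbf{R}\succ0$, so $0<1+y_i\le1+x$. Since $\Thh^{-1}=\mbf{R}(\mbf{I}+\mbf{Y})^{-1}\mbf{R}$,
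\begin{equation}
\langle\Sig-\Thh^{-1},\Delta\rangle
=\tr\bigl[\bigl(\mbf{I}-(\mbf{I}+\mbf{Y})^{-1}\bigr)\mbf{Y}\bigr]
=\sum_i\frac{y_i^2}{1+y_i}\ge\frac{x^2}{1+x}.
\label{eq:curv}
\end{equation}
This proves the lemma. \qed

\section{Proof of Corollary~\ref{cor:free}}
\label{app:cor}

The smallest eigenvalue of $\Fi$ is $\kappa$, so condition (b) holds. The proof of~\eqref{eq:compat} did not use $x\le1/5$. Lemma~\ref{lem:basic} therefore gives $x^2/(1+x)\le5\Phi x/\sqrt\kappa+2\rp$. If $x>1/5$, dividing by $x$ yields
\[
\frac16<\frac{x}{1+x}\le\frac{5\Phi}{\sqrt\kappa}+10\rp\le\frac16,
\]
which is impossible. Hence $x\le1/5$, and Theorem~\ref{thm:direct} applies. \qed

\end{document}
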